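# The Energy Cost of Channel Decoding with Early Termination: A Threshold Theorem and Its Consequences for Wireless Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Channel decoding is a major energy cost for clients in wireless federated learning (FL). Practical decoders stop as soon as they succeed, whereas the known lower bounds on decoding energy assume a fixed schedule. This paper studies the least expected energy per bit needed to reach a bit error rate (BER) $b$, over all codes and all adaptive decoders in the information-friction model. For every binary-input channel, the answer changes sharply at the zero-undetected-error capacity $C_u$. At code rates $\rho<C_u$, the energy stays bounded as $b\to0$. Between $C_u$ and the Shannon capacity, it grows as $(1-C_u/\rho)\sqrt{\log(1/b)}$, up to factors that depend only on the channel. For every discrete memoryless channel, we find the exact rate above which the square-root law holds. We also show that the expected number of decoding iterations is bounded below $C_u$ and is $\Theta(\log\log(1/b))$ above it. These results give the order of the decoding energy of the best BER schedule in wireless FL.

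## I. Introduction

### A. Motivation

Qu, Mao, Song, and Tsui [1] observed that an FL client can spend as much energy decoding the global model as training it. They proposed to tolerate a high BER in early rounds and to raise the cap on decoding iterations gradually. Later work on FL links has studied rateless codes [2], polar codes [3], and differential coding [4]. Behind the design in [1] lies a basic question: how much decoding energy does a given BER require?

The measurements in [1] suggest that the answer could be a constant. Raising the iteration cap from 18 to 52 lowers the BER from about $10^{-3}$ to about $10^{-5}$, yet it raises the energy by less than 3%. The cause is early termination, since few frames ever reach the cap. One may therefore ask whether suitable codes and decoders achieve arbitrarily small BER at bounded expected energy.

Existing theory does not answer this question. Grover, Woyach, and Sahai [5] bounded the number of iterations of decoders with a fixed running time. Grover [6] introduced the information-friction model, which charges for bits moved times distance, and proved an $\Omega(\sqrt{\log(1/P_e)})$ bound per bit at block error probability $P_e$. He allowed input-dependent message lengths for encoders, but proved the decoder bound only for fixed lengths. Blake and Kschischang [7] obtained related bounds for VLSI and three-dimensional circuits. Recent thermodynamic bounds [8] concern the entropy production of message-passing algorithms.

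The decoder bounds of [6], [7] pass to an erasure channel and consider the event that a whole subcircuit is erased. An adaptive decoder can recognize this event and pay for it only when it occurs. We show that on erasure channels this removes the divergence entirely. What an adaptive decoder cannot avoid is the cost of checking a received word that looks correct but might be wrong. Our results identify the rates at which that cost diverges.

The closest qualitative precedents we know come from source coding. Vatedka, Chandar, and Tchamkerten [9] showed that strongly local decoding is impossible in the distributed compression of "confusable" sources. Vatedka and Tchamkerten [10] used a multilevel scheme to keep the average number of probes small.

### B. Contributions

- **A threshold for decoding energy.** On every discrete memoryless channel (DMC), bounded expected energy per bit suffices at all rates below $C_u$. The energy is $\Theta(\sqrt{\log(1/b)})$ exactly at the rates between a threshold $C_*$, defined in (3), and the Shannon capacity. For all binary-input channels and all channels of full support, $C_*=C_u$. In particular, the decoder bound of [6] extends to flexible message lengths on binary symmetric and Gaussian channels, and it does not extend on erasure channels.
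- **A threshold for decoding iterations.** On every DMC, the expected number of iterations before a bit is released changes from $O(1)$ to $\Theta(\log\log(1/b))$ at $C_u$.
- **Limits for wireless FL.** Above $C_*$, the best schedule meeting the BER condition of [1] for $R$ rounds costs $\Theta(R\sqrt{\log R})$ per model bit. When $C_u=0$, delivering a parameter with mean square error $\Delta$ costs $\Theta(\log^{3/2}(1/\Delta))$, even with joint source–channel coding.

We do not know whether $C_*=C_u$ on every DMC. At rates in $[C_u,C_*]$, we prove that the energy is $o(\sqrt{\log(1/b)})$ but do not decide whether it is bounded.

### C. Organization

Section II defines the model. Section III develops the bounds and the threshold theorems, and Section IV applies them to FL. Section V concludes. The longer proofs are in the Appendix.

## II. System Model and Energy Measure

Logarithms are to base 2, and $H_2$ is the binary entropy function.

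**Table I. Key notation**

| Notation | Definition |
|---|---|
| $k,\ n,\ \rho$ | Message bits, channel uses, required code rate |
| $b,\ h$ | Target BER, and $h=\log(1/b)$ |
| $C,\ C_u$ | Shannon and zero-undetected-error capacities |
| $\bar C,\ C_*$ | Skeleton capacity, and the threshold in (3) |
| $\mathcal E,\ \mathcal I$ | Least energy per bit, and least mean number of iterations |
| $R,\ D,\ N$ | Rounds, model dimension, bits per parameter |

### A. Wireless FL Downlink

In each round, the server splits the $ND$ bits of the global model into frames. We model a frame as a uniform message $U\in\{0,1\}^k$. A guarantee for all models implies the same guarantee for uniform messages. Conversely, a shared random scrambler makes any frame uniform.

The server sends $X=x(U)\in\mathcal X^n$, using an unrestricted encoder. A client receives $Y\in\mathcal Y^n$ through a DMC $W$ of capacity $C>0$ and computes $\hat U$. The BER is $\frac1k\sum_j\epsilon_j$, where $\epsilon_j=\Pr[\hat U_j\ne U_j]$. Let $p$ be the minimum of $1/2$ and the smallest positive entry of $W$.

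### B. Decoding Energy

**Assumption 1 (Layout).** The decoder is a finite set of nodes in $\mathbb Z^2$. The channel outputs arrive at $n$ distinct nodes, and the estimates are produced at $k$ distinct nodes.

**Assumption 2 (Messages).** There is a fixed finite list of slots, each with a sender and a receiver. The *view* of a node consists of its channel output, if any, and the messages it has received. The message $m_i$ in slot $i$ is a binary string determined by the sender's view. Each estimate is determined by the final view of its node.

**Assumption 3 (No signalling by silence).** A slot may be skipped, in which case $m_i$ is empty. For all $y\in\mathcal Y^n$, whether a slot is skipped is determined by the receiver's view before that slot.

If $d_i$ is the Euclidean distance between the endpoints of slot $i$, the energy per bit is

$$e=\frac1k\,\mathbb E\sum_i |m_i|\,d_i. \tag{1}$$

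Let $\mathcal E(\rho,b)$ be the infimum of $e$ over all codes and decoders with $k/n\ge\rho$ and BER at most $b$. Computation and storage inside a node are not charged.

Without skipped slots, this is the flexible-message-length model of [6], and our constructions skip no slots. Our lower bounds allow skipping, so they cover decoders that stop altogether. An LDPC decoder with a parity-check stopping rule is an example, with the stop flag carried along a spanning tree of the Tanner graph.

### C. Zero-Undetected-Error Decoding

Words $x\in\mathcal X^\ell$ and $y\in\mathcal Y^\ell$ are *compatible* if $W^\ell(y|x)>0$. For a code $\mathcal C\subseteq\mathcal X^\ell$ and $x\in\mathcal C$, put

$$q_{\mathcal C}(x)=W^\ell\big(\{y:\ x\text{ is the only word of }\mathcal C\text{ compatible with }y\}\,\big|\,x\big). \tag{2}$$

The zero-undetected-error capacity $C_u$ is the supremum of the rates achievable with $\min_x q_{\mathcal C}(x)\to1$ as $\ell\to\infty$. The *skeleton* $\bar W$ is the channel that reports only the set of inputs compatible with the output of $W$. Its Shannon capacity is $\bar C$.

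We use three known facts. The first two are reviewed in [13, Sec. II].

- **(F1)** For every distribution $P$ on $\mathcal X^n$, with $Y\sim PW^n$, Forney's bound [11] gives
$$nC_u\ge-\mathbb E\log P(\{x: x\text{ compatible with }Y\}).$$
- **(F2)** If the bipartite graph of the positive entries of $\bar W$ is acyclic, then $C_u=\bar C$ [12]. This covers all binary-input channels and all channels of full support. Also, $C_u=0$ implies $\bar C=0$.
- **(F3)** For $0<\rho<C$, there is $c>0$ such that, for all large $\ell$, some code of length $\ell$ carries $\lceil\rho\ell\rceil$ bits with maximal error probability at most $2^{-c\ell}$ [14].

Finally, define

$$C_\lambda=\sup_{\ell\ge1}\ \max_{\mathcal C\subseteq\mathcal X^\ell}\ \frac1\ell\log\sum_{x\in\mathcal C}q_{\mathcal C}(x)^\lambda,\qquad C_*=\inf_{\lambda\ge1}C_\lambda. \tag{3}$$

Informally, $C_*$ is the version of $C_u$ in which unambiguous decoding need only succeed with probability $2^{-o(\ell)}$.

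## III. Minimum Decoding Energy and Decoder Design

### A. Effect of the BER on Decoding Energy

Let $\psi(z)=H_2(z)+z$ for $0\le z\le2/3$, and $\psi(z)=\log3$ for $z>2/3$. This function is concave and nondecreasing, and it tends to 0 as $z\to0$.

The first lemma says that a region of the decoder must communicate about every message bit that its own observations cannot establish with certainty.

**Lemma 1.** *Let $A$ be a set of nodes holding $n_A$ channel outputs and $k_A$ estimates. Let $T_A$ be the list of messages with exactly one endpoint in $A$. Put $\Psi_A=\sum_j\psi(\epsilon_jp^{-n_A})$, summed over the estimates in $A$. Then, for every $\lambda\ge1$,*

$$k_A\le n_A\bar C+H(T_A)+\Psi_A, \tag{4}$$

$$k_A\le n_AC_\lambda+(1+\lambda)H(T_A)+\Psi_A. \tag{5}$$

*Moreover, $H(T_A)$ is at most twice the expected total length of the messages in $T_A$.*

*Proof.* See Appendix A. ∎

**Lemma 2.** *For every integer $s\ge1$ and every $\lambda\ge1$, a decoder with BER at most $b$ satisfies*

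$$e\ge\frac s6\Big(1-\frac nk\bar C-\psi\big(bp^{-s^2}\big)\Big), \tag{6}$$

$$e\ge\frac s{6(1+\lambda)}\Big(1-\frac nkC_\lambda-\psi\big(bp^{-s^2}\big)\Big). \tag{7}$$

*Proof.* As in [6], use a randomly shifted partition of $\mathbb Z^2$ into $s\times s$ cells. The endpoints of slot $i$ fall in different cells with probability at most $\sqrt2d_i/s$, and the message then belongs to two lists $T_A$. By the last assertion of Lemma 1, some shift satisfies

$$\sum_AH(T_A)\le 4\sqrt2\,ke/s\le 6ke/s.$$

Since $n_A\le s^2$, concavity and monotonicity give $\sum_A\Psi_A\le k\psi(bp^{-s^2})$. Now sum (4) and (5) over the cells. ∎

### B. Adaptive Decoder Design

Below $C_u$, short blocks can be decoded with occasional erasures and no errors. We protect these blocks by iterated parity checks, in the manner of Elias [16]. Data travel a long distance only when an erasure requires it.

**Lemma 3.** *If $0<\rho<C_u$, then $\sup_{b>0}\mathcal E(\rho,b)<\infty$.*

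*Proof.* See Appendix B. ∎

At higher rates, local decisions must be verified. Call $S\subseteq\{1,\dots,\ell\}$ a *certificate* for a codeword $x$ and an output $y$ if $x$ is the only codeword that is compatible with $y$ and agrees with $x$ on $S$. Below $C_*$, small certificates exist.

**Lemma 4.** *For $0<\rho'<C_*$, there is $c>0$ with the following property. For every $\gamma>0$ and all large $\ell$, there is a code of $2^{\lceil\rho'\ell\rceil}$ distinct words of length $\ell$ such that:*

1. *it can be decoded with average error probability at most $2^{-c\ell}$;*
2. *with probability $1-o(1)$, the transmitted word and the output have a certificate of size at most $\gamma\ell$.*

*Furthermore, $C_u\le C_*\le\bar C\le C$ on every DMC.*

*Proof.* See Appendix C. ∎

It is essential below that $c$ does not depend on $\gamma$. The following decoder uses either a hash or certificates as its stopping test.

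> **Algorithm 1: Decode locally, test, and correct only if needed**
>
> 1. Each of $G$ inner blocks is decoded by a nearby leader node.
> 2. A hub node decodes a short, separately protected block of check bits.
> 3. The leaders and the hub test the local decisions against the check bits.
> 4. If the test fails, the hub collects the decisions, corrects them, and returns them.
> 5. The leaders deliver the bits to the output nodes.

**Lemma 5.** *There is a constant $\kappa$, depending only on $W$, with the following property. For $0<\rho<C$ and all small $b$, Algorithm 1 can be implemented with rate at least $\rho$, frame error probability at most $b$, and $ke\le\kappa n\sqrt h$. If $\rho<C_*$, the same holds with $ke\le\kappa n\sqrt{\eta h}$, for any fixed $\eta\in(0,1]$.*

*Proof.* See Appendix D. ∎

### C. The Threshold Theorem

**Theorem 1.** *Let $W$ be any DMC and let $0<\rho<C$. As $b\to0$:*

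*(a) if $\rho<C_u$, then $\mathcal E(\rho,b)=O(1)$;*

*(b) if $\rho\le C_*$, then $\mathcal E(\rho,b)=o(\sqrt{\log(1/b)})$;*

*(c) if $\rho>C_*$, then $\mathcal E(\rho,b)=\Theta(\sqrt{\log(1/b)})$.*

*Suppose also that $C_u=\bar C$, as holds for binary-input and full-support channels. Then $C_*=C_u$. Moreover, there are $\kappa_1,\kappa_2>0$, depending only on $W$, such that for all $C_u<\rho<C$,*

$$\kappa_1\Big(1-\frac{C_u}\rho\Big)\le\liminf_{b\to0}\frac{\mathcal E(\rho,b)}{\sqrt{\log(1/b)}}\le\limsup_{b\to0}\frac{\mathcal E(\rho,b)}{\sqrt{\log(1/b)}}\le\kappa_2\Big(1-\frac{C_u}\rho\Big). \tag{8}$$

*Proof.* Part (a) is Lemma 3. For $\rho<C_*$, part (b) follows from Lemma 5 because $\eta$ is arbitrary.

Let $C_*\le\rho<C$, and take a rational $\alpha$ with $(\rho-C_*)/(C-C_*)<\alpha<1$. Place copies of the two schemes of Lemma 5 side by side. Give a fraction $\alpha$ of the channel uses to the first scheme, at a rate close to $C$. Give the rest to the second, at a rate close to $C_*$, or leave them idle if $C_*=0$.

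The total rate is then at least $\rho$, the BER is at most $b$, and the energy per channel use is at most $(\alpha\kappa+o(1))\sqrt h$. Letting $\alpha$ decrease gives

$$\limsup_{b\to0}\frac{\mathcal E(\rho,b)}{\sqrt h}\le\frac{\kappa}{C-C_*}\Big(1-\frac{C_*}\rho\Big). \tag{9}$$

This completes (b) and proves the upper bound in (c).

For the lower bounds, take $s=\lfloor\sqrt{h/(2\log(1/p))}\rfloor$, so that $bp^{-s^2}\le\sqrt b$. If $\rho>C_*$, then $C_\lambda<\rho$ for some $\lambda$, and (7) proves (c). If $C_u=\bar C$, Lemma 4 gives $C_*=C_u$. Then (6) and (9) give (8), with $\kappa_1=1/(9\sqrt{\log(1/p)})$. ∎

**Remark 1.** The coefficient in (8) stays bounded as $\rho\uparrow C$. With adaptive decoding, operating close to capacity causes no blow-up in the leading term.

The threshold also applies to unquantized receivers.

**Corollary 1.** *Suppose that each input bit is flipped with a random probability $\Pi\in[0,1/2]$, drawn i.i.d. independently of the input and known to the receiver. Let $\omega=\Pr[\Pi=0]$. Then $\mathcal E(\rho,b)=O(1)$ for $\rho<\omega$, and $\mathcal E(\rho,b)=\Theta(\sqrt{\log(1/b)})$ for $\omega<\rho<C$.*

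*Proof.* For the upper bounds, quantize $\Pi$ finely, keeping the value 0 separate. The resulting DMC has $C_u=\omega$ and capacity arbitrarily close to $C$.

For the lower bound, choose $\pi\in(0,1/2)$ with $\omega_\pi:=\Pr[\Pi<\pi]<\rho$. Let $W_\pi$ reveal the input, with a flag, with probability $\omega_\pi$, and otherwise flip it with probability $\pi$. Its skeleton has capacity $\omega_\pi$.

A node can simulate the original output from the output of $W_\pi$. On a flagged output, it draws $\Pi$ given $\Pi<\pi$ and flips the bit with probability $\Pi$. Otherwise, it draws $\Pi$ given $\Pi\ge\pi$ and flips the bit with probability $(\Pi-\pi)/(1-2\pi)$.

Apply (6) for each value of the simulation randomness, and average using the concavity of $\psi$. Then choose $s$ as in Theorem 1. ∎

BPSK over Gaussian noise, the channel used in [1], has this form with $\omega=0$.

**Table II. Least energy per bit as $b\to0$, at any fixed rate in $(0,C)$**

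| Channel | $C_u$ | $\mathcal E(\rho,b)$ |
|---|---|---|
| Erasure channel, Z-channel | $C$ | $O(1)$ |
| Noisy binary symmetric channel | $0$ | $\Theta(\sqrt{\log(1/b)})$ |
| BPSK over Gaussian noise | $0$ | $\Theta(\sqrt{\log(1/b)})$ |

### D. BER vs. Number of Decoding Iterations

We now disregard distances and count iterations. The decoder is a graph of maximum degree $d\ge3$, with $d$ fixed. The channel outputs lie at distinct nodes, and so do the estimates. In each iteration, neighbors exchange arbitrary messages.

The node of bit $j$ irrevocably releases $\hat U_j$ after $\tau_j$ iterations, deciding when to do so from its own view. Any stopping test is therefore itself carried out by message passing. Let $\mathcal I(\rho,b)$ be the infimum of $\frac1k\sum_j\mathbb E\tau_j$ at rate at least $\rho$ and BER at most $b$.

**Theorem 2.** *For every DMC, as $b\to0$,*

$$\mathcal I(\rho,b)=\begin{cases}O(1),&0<\rho<C_u,\\ \Theta(\log\log(1/b)),&C_u<\rho<C.\end{cases}$$

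*Proof.* See Appendix E. ∎

## IV. Consequences for Wireless FL

The convergence bound of [1] retains the error-free order when the per-round BERs satisfy $\sum_rb_r=O(1)$. This is the case $\nu=1$ of the next corollary.

**Corollary 2.** *Fix $\beta>0$ and $0<\nu\le1$, and consider all schedules with $\sum_{r<R}b_r\le\beta R^{1-\nu}$. As $R\to\infty$:*

- *The infimum of $\sum_r\mathcal E(\rho,b_r)$ is $O(R)$ for $\rho<C_u$, and $\Theta(R\sqrt{\log R})$ for $C_*<\rho<C$.*
- *The infimum of $\sum_r\mathcal I(\rho,b_r)$ is $O(R)$ for $\rho<C_u$, and $\Theta(R\log\log R)$ for $C_u<\rho<C$.*

*Proof.* For the upper bounds, take $b_r=\beta R^{-\nu}$. In any admissible schedule, at least $R/2$ rounds have $b_r\le2\beta R^{-\nu}$. Apply Theorems 1 and 2 to those rounds. ∎

Above the threshold, varying the BER across rounds thus saves at most a constant factor over the best constant schedule. One might instead protect important digits more strongly, lower the code rate, or abandon separate digitization. When $C_u=0$, none of these changes the order of the cost of a given accuracy.

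To state this, allow any encoder $[0,1]^D\to\mathcal X^n$, with $D$ and $n$ arbitrary. The output nodes hold the binary digits of an estimate $\tilde{\mathbf w}\in[0,1)^D$. Let $\mathcal G(\Delta)$ be the infimum of the worst-case expected energy per parameter, subject to $\mathbb E\|\tilde{\mathbf w}-\mathbf w\|^2\le D\Delta$ for every $\mathbf w$.

**Corollary 3.** *On a DMC with $C_u=0<C$, we have $\mathcal G(\Delta)=\Theta(\log^{3/2}(1/\Delta))$ as $\Delta\to0$. If $C_u>0$, then $\mathcal G(\Delta)=O(\log(1/\Delta))$.*

*Proof.* For the upper bounds, send $N=\lceil\log(1/\Delta)\rceil$ digits per parameter, at a small fixed rate and BER $b=\Delta/(2N)$. For $\Delta\le1/2$, the mean square error per parameter is at most $4^{-N}+Nb\le\Delta$. Apply Theorem 1.

For the lower bound, put $N=\lfloor\frac14\log(1/\Delta)\rfloor$. Let each parameter be the midpoint of the dyadic interval indexed by $N$ independent uniform bits. An error in any of the first $N$ digits forces an estimation error of at least $2^{-N-1}$. These $ND$ digits therefore have BER at most $4^{N+1}\Delta\le4\sqrt\Delta$.

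By (F2), $\bar C=0$, so (6) does not involve $n$. It gives energy $\Omega(\sqrt{\log(1/\Delta)})$ per digit, and there are $N$ digits per parameter. ∎

**Remark 2.** These corollaries concern the architecture of [1], in which the model is delivered afresh in every round. They do not assert that every learning algorithm needs a vanishing BER. They are also asymptotic, and we claim no savings at a particular finite BER.

## V. Conclusion

On binary-input channels, early termination makes arbitrarily reliable decoding possible at bounded energy below the zero-undetected-error capacity. Above it, verifying the decisions costs order $\sqrt{\log(1/b)}$ per bit, whatever the code and the decoder. On general DMCs, $C_u$ is the exact threshold for iterations and $C_*$ is the exact threshold for the square-root law. Whether the two always coincide is a question about an exponential strong converse for $C_u$, which we leave open.

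## Appendix

### A. Proof of Lemma 1

Write $T=T_A$. Let $U_A$ be the message bits estimated in $A$. Let $X_A,Y_A$ be the channel inputs and outputs associated with $A$, and let $Y_o$ be the remaining outputs. We write $W$ also for its powers.

*Step 1: Rectangles.* We use the rectangle property of communication protocols [15]. For a list $t$, let $\mathcal P_t$ be the set of $y_A$ for which the nodes in $A$, when fed the incoming messages of $t$, emit the outgoing messages of $t$. Define $\mathcal Q_t$ in the same way for the remaining nodes. Induction over the slots gives

$$T=t\iff (y_A,y_o)\in\mathcal P_t\times\mathcal Q_t. \tag{10}$$

The estimates in $A$ are functions of $(y_A,t)$. The rectangle property also holds for every initial segment of $T$.

Fix the segment of $T$ that precedes a slot $i$ of $T$. By Assumptions 2 and 3, whether slot $i$ is skipped is a function of $y_A$ alone, and also of $y_o$ alone. It is therefore constant on the rectangle of that segment.

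The weights $4^{-|m|}$ sum to 1 over nonempty strings $m$. Hence the conditional entropy of $m_i$ is at most twice its conditional expected length, whether or not the slot is skipped. The chain rule proves the last assertion of the lemma.

*Step 2: Vulnerable bits.* Let $Z=(U,Y_o)$. Given $Z$, the law of $Y_A$ is $W(\cdot|X_A)$. Call a bit $j$ estimated in $A$ *vulnerable* for $Z$ if some $y_A$ compatible with $X_A$ gives $\hat U_j(y_A,Y_o)\ne U_j$. Such a $y_A$ has conditional probability at least $p^{n_A}$, so

$$\Pr[j\text{ is vulnerable}]\le\epsilon_jp^{-n_A}.$$

Put $V_j=U_j$ if $j$ is vulnerable, and $V_j=*$ otherwise. Then $V=(V_j)$ is a function of $Z$, and $H(V)\le\sum_jH(V_j)\le\Psi_A$.

*Claim.* Suppose that $(u,y_o)$ and $(u',y_o')$ give the same $V$, and that $y_o,y_o'\in\mathcal Q_t$. If some $y_A\in\mathcal P_t$ is compatible with both $x_A(u)$ and $x_A(u')$, then $u_A=u'_A$.

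Indeed, by (10), the executions on $(y_A,y_o)$ and $(y_A,y_o')$ both have $T=t$. They therefore produce the same estimates in $A$. A bit that is not vulnerable is estimated correctly in both executions, so its two values agree. A vulnerable bit has its value recorded in $V$. This proves the claim.

*Step 3: Proof of (4).* Let $\bar Y_A$ be the skeleton outputs. Consider two outcomes of positive probability with the same $(T,V,\bar Y_A)$. The word $y_A$ of the first lies in $\mathcal P_T$ and is compatible with the inputs of both. By the claim, $U_A$ is a function of $(T,V,\bar Y_A)$. Hence

$$k_A=I(U_A;\bar Y_A)+H(U_A|\bar Y_A)\le n_A\bar C+H(T)+H(V).$$

*Step 4: Proof of (5).* Fix $(t,v)$ of positive probability. For each $u_A$ that occurs with $(t,v)$, consider the values of $X_A$ that occur with $(u_A,t,v)$. Let $\chi(u_A)$ be one that maximizes $W(\mathcal P_t|\cdot)$. This maximum is positive.

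By the claim, no $y_A\in\mathcal P_t$ is compatible with both $\chi(u_A)$ and $\chi(u'_A)$ when $u_A\ne u'_A$. These words are therefore distinct, and the code $\mathcal C$ that they form satisfies

$$q_{\mathcal C}(\chi(U_A))\ge W(\mathcal P_t|\chi(U_A))\ge W(\mathcal P_t|X_A)$$

on the event $\{T=t,V=v\}$. Jensen's inequality and (3) give

$$H(U_A|t,v)+\lambda\,\mathbb E[\log q_{\mathcal C}(\chi(U_A))\mid t,v]\le\log\sum_{x\in\mathcal C}q_{\mathcal C}(x)^\lambda\le n_AC_\lambda.$$

If $n_A=0$, the code consists of the empty word alone, and this inequality still holds.

By (10), $W(\mathcal P_T|X_A)$ is the conditional probability, given $Z$, of the realized value of $T$. Averaging over $(t,v)$ yields

$$H(U_A|T,V)\le n_AC_\lambda+\lambda H(T|Z)\le n_AC_\lambda+\lambda H(T).$$

Since $k_A\le H(U_A|T,V)+H(T)+H(V)$, this proves (5). ∎

### B. Proof of Lemma 3

*Code.* Choose a positive integer $g$ with $\rho/(1-1/(3g^2))<C_u$, and put $c_j=g^24^j$ for $j\ge1$. Fix an inner code of length $\ell$ carrying $a$ bits, with

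$$a/\ell\ge\frac{\rho}{1-1/(3g^2)},\qquad \max_x\,(1-q_{\mathcal C}(x))\le\frac1{32c_1^2}.$$

Its decoder outputs the unique compatible word if there is one, and otherwise an erasure. It never makes an error.

A level-0 block is a string of $a$ bits. A level-$j$ block consists of $c_j$ blocks of level $j-1$, its children, whose bitwise sum modulo 2 is zero. The blocks of each level form a linear space, so all children but the last can be chosen freely. This gives a systematic code of rate $\prod_j(1-1/c_j)\ge1-1/(3g^2)$.

Send one level-$J$ block, encoding each of its level-0 blocks with the inner code. The total rate is at least $\rho$.

*Error probability.* A level-0 block *fails* if it is erased. A higher block fails if at least two of its children fail. By induction, a block that does not fail can be recovered from its own channel outputs.

Let $f_j$ be the largest failure probability of a level-$j$ block, over all messages. Given the message, the children fail independently, so $f_j\le c_j^2f_{j-1}^2$. The numbers $\theta_j=16c_{j+1}^2f_j$ then satisfy $\theta_0\le1/2$ and $\theta_j\le\theta_{j-1}^2$. Consequently,

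$$f_j\le c_{j+1}f_j\le\theta_j\le2^{-2^j}. \tag{11}$$

*Decoder.* A level-0 block occupies a square of fixed side $s_0$. A level-$j$ block occupies a square of side $s_j=g2^js_{j-1}$, tiled by its children. Each block has a leader node in its square.

Call a block *active* if it has a failed child. After the level-0 leaders have decoded the inner code, make four passes over the tree of leaders.

1. Going up, each child reports whether it has failed.
2. Going down, each parent reports whether it or one of its ancestors is active.
3. Going up, a child that was told "yes" sends the decisions and erasure marks of all level-0 blocks under it. Every other child sends one dummy bit.
4. Each maximal active block fills in its erasures and returns the result down the same edges. Every other edge carries one dummy bit.

The level-0 leaders then deliver the message bits.

If the root does not fail, no maximal active block fails, since its parent would otherwise be active. Every erasure lies in a maximal active block. The frame error probability is therefore at most $f_J$, which is at most $b$ once $2^J\ge h$.

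*Energy.* We bound the cost per level-0 block. Inner decoding and delivery cost a constant.

An edge from level $j-1$ to level $j$ has length at most $\sqrt2s_j$ and serves $(s_{j-1}/s_0)^2$ level-0 blocks. Flags and dummy bits therefore cost at most $4\sqrt2\,s_0^2\sum_{j\ge1}s_j/s_{j-1}^2$.

If the highest active ancestor of a level-0 block has level $j$, then at most $a+1$ bits of that block travel a distance of at most $2\sqrt2s_j$ in each direction. By (11), this has probability at most $c_jf_{j-1}\le2^{-2^{j-1}}$. The expected cost of moving data is thus at most $4\sqrt2(a+1)\sum_{j\ge1}s_j2^{-2^{j-1}}$.

Since $s_j=s_0g^j2^{j(j+1)/2}$, both series converge. The resulting bound does not depend on $J$. ∎

### C. Proof of Lemma 4

Put $\xi(\gamma)=H_2(\gamma)+\gamma\log|\mathcal X|$. Fix $\rho''\in(\rho',C_*)$ and $\gamma_0\in(0,1/2]$ with $\xi(\gamma_0)\le(\rho''-\rho')/2$. We may assume $\gamma\le\gamma_0$. Choose $\lambda\ge\max\{1,2\ln|\mathcal X|/\gamma^2\}$.

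The sum in (3) is multiplicative under products of codes. It is unchanged when a fixed symbol is appended to all words. Since $C_\lambda>\rho''$, for all large $\ell$ some code of length $\ell$ has $\sum_xq(x)^\lambda\ge2^{\rho''\ell}+1$.

The words with $q(x)^\lambda<|\mathcal X|^{-\ell}$ contribute less than 1 to this sum. Delete them, which cannot decrease $q$ for the other words. We obtain a code $\mathcal C$ with

$$|\mathcal C|\ge2^{\rho''\ell},\qquad q_{\mathcal C}(x)\ge|\mathcal X|^{-\ell/\lambda}\quad\text{for all }x\in\mathcal C.$$

We now use the blowing-up method [17]. Fix $x\in\mathcal C$. Let $F(y)$ be the Hamming distance from $y$ to the set in (2), and let $Y\sim W^\ell(\cdot|x)$. McDiarmid's inequality [18] says that each one-sided deviation of $F(Y)$ from its mean by at least $z$ has probability at most $\exp(-2z^2/\ell)$.

Applied to the event $F=0$, this gives $\mathbb EF\le\ell\sqrt{\ln|\mathcal X|/(2\lambda)}\le\gamma\ell/2$. A second application gives

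$$\Pr[F>\gamma\ell]\le\exp(-\gamma^2\ell/2),\qquad\Pr[F>\gamma_0\ell]\le\exp(-\gamma_0^2\ell/2). \tag{12}$$

Let $y$ be compatible with $x$, and let $y'$ be a nearest word in the set in (2). Let $S$ be the set of positions where they differ. Any codeword that is compatible with $y$ and agrees with $x$ on $S$ is compatible with $y'$, and so equals $x$. Thus $S$ is a certificate of size $F(y)$. By (12), property 2 holds for $\mathcal C$ and for all its subcodes.

Let $\mathcal N(y)$ be the set of words of $\mathcal C$ that have a certificate of size at most $\gamma_0\ell$ for $y$. Given $y$, the pair $(S,x_S)$ determines such a word, so $|\mathcal N(y)|\le2^{\xi(\gamma_0)\ell}$.

Draw a uniformly random subcode of size $2^{\lceil\rho'\ell\rceil}$. Decode to its unique word in $\mathcal N(Y)$, or arbitrarily if there is no unique such word. The expected average error probability is at most

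$$\exp(-\gamma_0^2\ell/2)+\frac{2^{\lceil\rho'\ell\rceil}\,2^{\xi(\gamma_0)\ell}}{|\mathcal C|-1}\le\exp(-\gamma_0^2\ell/2)+4\cdot2^{-(\rho''-\rho')\ell/2}.$$

Some subcode therefore has property 1, with $c$ independent of $\gamma$.

It remains to order the capacities. At every rate $\rho<C_u$, there are arbitrarily long codes with $q\ge1/2$. They give $C_\lambda\ge\rho-\lambda/\ell$, so $C_u\le C_*$.

The numbers (2), and hence $C_*$, are the same for $W$ and $\bar W$. Property 1 applied to $\bar W$ gives $C_*\le\bar C$. Finally, $\bar C\le C$ by data processing. ∎

### D. Proof of Lemma 5

Constants in $O(\cdot)$ depend only on $W$ in this proof. There are two cases.

- In the *hash case*, take $\eta=1$ and $\rho'\in(\rho,C)$, and use inner codes from (F3).
- In the *certificate case*, take $\rho'\in(\rho,C_*)$, and use inner codes from Lemma 4. The value of $\gamma$ will be chosen last.

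In both cases, let $c$ be the error exponent of the inner code. Put $\ell=\lceil\eta h\rceil$ and $m=\lceil2/(c\eta)\rceil$.

*Code.* Let $G$ be a perfect square. Split the message into blocks $U^1,\dots,U^G$ of $a=\lceil\rho'\ell\rceil$ bits. Write their inner codewords as the rows of a $G\times\ell$ array.

A Hamming ball of radius $2m$ in $\mathcal X^G$ has at most $(G|\mathcal X|)^{2m}$ points. Greedy coloring therefore gives each vector a label of $\mu=\lceil2m\log(G|\mathcal X|)\rceil$ bits, such that distinct vectors within distance $2m$ have different labels.

The check bits are the labels of the $\ell$ columns. In the hash case, they also include $\sum_i\Gamma_iU^i$ modulo 2, for binary $(\ell+2)\times a$ matrices $\Gamma_i$. Send the check bits with a code from (F3) of rate $C/2$ and length $n'=\lceil2(\mu+2)\ell/C\rceil$.

As $G\to\infty$, we have $\mu\to\infty$ and $\mu/\sqrt G\to0$. We can thus fix $G$, independently of $h$ and $\gamma$, such that for all large $h$:

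- $n'\le\sqrt G\,\ell$;
- the total rate is at least $\rho'/(1+G^{-1/2})\ge\rho$;
- the check bits are decoded wrongly with probability at most $2^{-2h}$.

Call an execution *regular* if the check bits are decoded correctly and fewer than $m$ inner decisions are wrong. The inner errors are independent. An execution is therefore irregular with probability at most

$$2^{-2h}+2^G2^{-c\ell m}\le(1+2^G)b^2\le b/2$$

for small $b$.

In a regular execution, each true column is the only vector with its label within distance $m$ of the estimated column. Step 4 of Algorithm 1 then recovers all inner codewords, and hence the message. So a regular execution can be in error only if wrong decisions pass the test.

*Cost apart from the test.* Give each inner block a tile of side $O(\sqrt\ell)$, holding its input nodes, output nodes, and leader. Arrange the tiles in a $\sqrt G\times\sqrt G$ array. One more row of tiles holds the hub and the $n'$ channel outputs of the check block. The diameter of the layout is $O(\sqrt{G\ell})$.

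Steps 1 and 5 cost $O(G\ell^{3/2})$. Step 2 costs $O(n'\sqrt{G\ell})=O(G\ell^{3/2})$.

In Step 4, the verdict and the dummy bits cost $O(G\sqrt{G\ell})$. A correction costs $O((G\ell)^{3/2})$ when it takes place. Both tests below pass with probability $1-o(1)$, and $G$ is fixed. The expected cost of Step 4 is therefore $o(G\ell^{3/2})$.

*Hash test.* The leaders accumulate $\sum_i\Gamma_i\hat U^i$ along a path through adjacent tiles. The last leader sends the sum to the hub, which compares it with the check bits. This costs $O(G\ell^{3/2})$. The test passes whenever the inner blocks and the check bits are all decoded correctly, which has probability $1-o(1)$.

The inner decisions do not depend on the matrices $\Gamma_i$. For uniformly random matrices, a wrong message has the correct hash with probability $2^{-\ell-2}\le b/4$. Fix matrices for which the probability of this event is at most $b/4$. The frame error probability is then at most $b$.

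*Certificate test.* Choose $\gamma\in(0,1/2]$ with $\xi(\gamma)\le G^{-3/2}$. The test has three exchanges.

1. Leader $i$ sends the hub a certificate $S_i$ of size at most $\gamma\ell$ for its decision, or reports that none exists.
2. The hub sends all these sets to every leader.
3. Each leader returns the symbols of its estimated codeword on $S=\bigcup_iS_i$.

The test passes if all certificates exist and every estimated column in $S$ has the label given by the check bits. By Lemma 4, this has probability $1-o(1)$.

There are $3G$ messages. Each has at most $G\xi(\gamma)\ell+O(G)$ bits and travels a distance $O(\sqrt{G\ell})$. For large $\ell$, the total cost is $O(G\ell^{3/2})$.

Suppose that a regular execution passes the test. Each estimated column in $S$ lies within distance $m$ of the true column and has the same label, so the two are equal. The true codeword of block $i$ thus agrees with the estimate on $S_i$. It is also compatible with the received block. Since $S_i$ is a certificate, the estimate is correct. The frame error probability is therefore at most $b/2$.

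In both cases $n\ge G\ell$, so the expected cost is $O(n\sqrt\ell)=O(n\sqrt{\eta h})$. ∎

### E. Proof of Theorem 2

*Upper bounds.* For $\rho<C$, take a code from (F3) of length $O(h)$ and error probability at most $b$. Put its channel outputs and estimates at the leaves of a balanced binary tree. After $O(\log h)$ iterations, every node knows all outputs and can decode.

For $\rho<C_u$, use the code of Appendix B. Join the nodes of each level-0 block by a balanced binary tree, and join the children of each higher block in the same way. The maximum degree is 3. After $O((j+1)^2)$ iterations, every node of a level-$j$ block knows all outputs of that block.

Release each bit at the first level at which its block has not failed, or else at level $J$. By (11), its expected release time is $O\big(1+\sum_{j\ge1}j^2f_{j-1}\big)=O(1)$.

*Lower bound.* For small $b$, let $t$ be the largest integer with $d^{t+1}\le h/(2\log(1/p))$. Then $t=\Theta(\log h)$. Whether bit $j$ is released by time $t$, and with which value, depends on at most $d^{t+1}$ channel outputs.

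Call $j$ *vulnerable* for a message $u$ if some output compatible with $x(u)$ causes a wrong release of bit $j$ by time $t$. Given such a $u$, bit $j$ is wrong with probability at least $p^{d^{t+1}}\ge\sqrt b$. Hence $\Pr[j\text{ is vulnerable}]\le\epsilon_j/\sqrt b$.

Put $V_j=U_j$ for vulnerable $j$, and $V_j=*$ otherwise. Then $V$ is a function of $U$, and $H(V)\le k\psi(\sqrt b)$. Given $V=v$, the message is uniform on a set $\mathcal U_v$.

Let $L(y)$ be the number of bits not released by time $t$ on output $y$. All messages in $\mathcal U_v$ that are compatible with $y$ agree on the released bits. Indeed, such a bit is either recorded in $v$ or equal to its released value. There are therefore at most $2^{L(y)}$ of these messages.

Apply (F1) to the law of $x(U)$ given $V=v$. This gives

$$nC_u\ge\log|\mathcal U_v|-\mathbb E[L(Y)\mid V=v].$$

Averaging over $v$ yields $nC_u\ge k-H(V)-\mathbb EL(Y)$. Therefore

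$$\frac1k\sum_j\mathbb E\tau_j\ge\frac tk\,\mathbb EL(Y)\ge t\Big(1-\frac{C_u}\rho-\psi(\sqrt b)\Big),$$

which is $\Omega(\log\log(1/b))$ when $\rho>C_u$. ∎
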